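# The stability of the linear conservation law of L-BFGS continuation methods for linearly constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-Newton method fed with projected gradients keeps its iterates on the affine set $Ax=b$. Luo and Xiao use this linear conservation law to omit the feasibility correction from their continuation method. This paper asks whether the law survives small errors, and answers the question for every memory length $m$. Under Wolfe line searches, the law is stable exactly for $m=1$ and for full BFGS. Under exact line searches, $m=2$ is the only further stable case. For every finite $m\ge2$, we construct a convex problem on which standard L-BFGS accepts every unit step and the projected gradients converge linearly, while one arbitrarily small error makes the infeasibility grow exponentially. For even $m$, this growth also occurs with a small constant step on a quadratic in three variables, from an open set of feasible starting points.

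## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b. \tag{1}$$

Let $S_f$ be its feasible set, $T$ the null space of $A$, and $P$ the orthogonal projector onto $T$.

Luo and Xiao [10] solve (1) by a continuation method whose preconditioner, in the well-posed phase, is a one-pair L-BFGS matrix built from projected gradients. They prove that BFGS updates of this kind produce steps in $T$, and conclude that no correction step is needed. The same observation applies to L-BFGS with any memory [9, 13]. It also underlies the reduced compact representation of Brust, Marcia, Petra and Saunders [3], which uses one projection per iteration. The saving matters because the projection often dominates the cost.

These arguments assume exact arithmetic, as does the recent complexity analysis in [16]. A step that is slightly outside $T$ is stored and enters the later steps, and nothing removes the error. We ask whether such an error stays small.

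The closest earlier work that we know is that of Gould, Hribar and Nocedal [8]. They show that inaccurate projections can spoil the projected conjugate gradient method, and they give remedies. Linear conservation laws of ODE solvers are treated by Shampine [14], and parasitic solutions of multistep methods by Dahlquist [4]. Known failures of BFGS and L-BFGS include examples with nonconvex [5, 6, 11] and nonsmooth [1] objectives. The effect studied here occurs on convex problems with Lipschitz gradients, even when every projection is exact. To our knowledge, it has not been analyzed before.

The answer is not monotone in the memory:

| Memory | Wolfe line search | Exact line search |
|---|---|---|
| $m=1$ | stable | stable |
| $m=2$ | exponentially unstable | stable |
| $3\le m<\infty$ | exponentially unstable | exponentially unstable |
| full BFGS | stable | stable |

Thus the two updates considered in [10] are the only members of this family whose conservation law is stable under Wolfe steps. Every commonly used finite memory length is unstable in the worst case.

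Section 2 describes the method and the error model. Section 3 proves the classification. Section 4 treats a quadratic test problem, and Section 5 discusses consequences and limitations.

## 2 The projected L-BFGS continuation method

### 2.1 The method with perturbed steps

Put $N=I-P$, $p_k=P\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=p_{k+1}-p_k$ and $\rho_k=1/y_k^Ts_k$. Let $H_0=I$ and $\bar k=\max\{0,k-m\}$. For $k\ge1$, the matrix $H_k$ is obtained from $\gamma_kI$ by the updates

$$H\leftarrow V_i^THV_i+\rho_is_is_i^T,\qquad V_i=I-\rho_iy_is_i^T,\qquad i=\bar k,\dots,k-1. \tag{2}$$

For finite $m$ we use the standard scaling $\gamma_k=y_{k-1}^Ts_{k-1}/\|y_{k-1}\|^2$. By $m=\infty$ we mean full BFGS, with $\gamma_k=1$. In all cases $H_k$ is symmetric and satisfies the secant equation $H_ky_{k-1}=s_{k-1}$.

**Algorithm 1.** Start from $x_0\in S_f$. For $k=0,1,\dots$, choose a step length $\alpha_k$ and set

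$$s_k=-\alpha_kH_kp_k+\eta_k,\qquad x_{k+1}=x_k+s_k. \tag{3}$$

The vector $\eta_k$ is the error committed in step $k$. We call it *normal* if $P\eta_k=0$. The infeasibility is $\operatorname{dist}(x_k,S_f)=\|\sum_{i<k}Ns_i\|$.

**Remark 1.** The matrix of [10] is $B_k=I-ss^T/s^Ts+yy^T/y^Ty$, formed from the latest pair. Its inverse is $H_k/\gamma_k$ with $m=1$. Hence its accepted steps have the form (3), with $\alpha_k\gamma_k=\Delta t_k/(1+\Delta t_k)$, where $\Delta t_k$ is the time step.

### 2.2 The propagation of errors

The product $d=H_kp_k$ is given by the two-loop recursion [13]:

$$\begin{aligned}
&q\leftarrow p_k; &&a_i=\rho_is_i^Tq,\quad q\leftarrow q-a_iy_i &&(i=k-1,\dots,\bar k);\\
&d\leftarrow\gamma_kq; &&d\leftarrow d+(a_i-\rho_iy_i^Td)s_i &&(i=\bar k,\dots,k-1).
\end{aligned} \tag{4}$$

Let $q_k$ be the result of the first loop. In the second loop, $y_i^Td=a_iy_i^Ts_i$ holds just after pair $i$ is processed.

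**Lemma 1.** *For $k\ge1$ we have $q_k\in T$ and $q_k^Ts_{\bar k}=0$. There are scalars $c_{ki}$ such that*

$$s_k=-\alpha_k\gamma_kq_k+\sum_{i=\bar k}^{k-1}c_{ki}s_i+\eta_k,\qquad Ns_k=\sum_{i=\bar k}^{k-1}c_{ki}Ns_i+N\eta_k. \tag{5}$$

*The quantities $q_k,\gamma_k,c_{ki}$ depend only on $\alpha_k$, the $p_i$ and the $Ps_i$. Moreover,*

$$p_k^TH_kp_k=\gamma_k\|q_k\|^2+\sum_{i=\bar k}^{k-1}a_i^2\,y_i^Ts_i. \tag{6}$$

**Proof.** The first loop stays in $T$, and its last operation makes $q$ orthogonal to $s_{\bar k}$. The second loop adds only multiples of the $s_i$, which gives (5). Every inner product in (4), $\rho_i$ and $\gamma_k$ has a factor in $T$, so it ignores normal components. Identity (6) follows by applying (2) repeatedly. ∎

If all errors vanish, (5) gives $Ns_k=0$. This is the conservation law. Otherwise the normal components obey a linear $m$-step recurrence.

**Remark 2.** If $f(x)=F(Px)$ and the errors are normal, then $Px_k$, $p_k$ and $f(x_k)$ are exactly those of the error-free run with the same step lengths. Our examples have this form, so they involve no linearization.

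## 3 Algorithm Analysis

Throughout, we write $D_k=-p_k^Ts_k$.

### 3.1 The stable cases

**Theorem 1.** *Let $f$ be any differentiable function for which Algorithm 1 is defined.*

*(i) If $m=1$, then for arbitrary step lengths and errors,*

$$\|Ns_k\|\le\|s_k\|\sum_{j=0}^k\frac{\|\eta_j\|}{\|s_j\|}. \tag{7}$$

*(ii) Suppose that the errors are normal and all $D_j>0$. If $m=\infty$, or if $m=2$ and $p_{j+1}^Ts_j=0$ for all $j$, then*

$$\|Ns_k\|\le\|Ps_k\|\sum_{j=0}^k\frac{\|\eta_j\|\,\|p_j\|}{D_j}. \tag{8}$$

**Proof.** (i) The case $k=0$ is clear. For $k\ge1$, put $\omega=\|Ns_{k-1}\|/\|s_{k-1}\|$ and $\hat s=s_k-\eta_k$. By Lemma 1, $\hat s$ is the orthogonal sum of a vector in $T$ and a multiple of $s_{k-1}$. Hence $\|N\hat s\|\le\omega\|\hat s\|$.

Let $s'$ be the orthogonal projection of $s_k$ onto the span of $\hat s$. Then $\|s'\|\le\|s_k\|$ and $\|s_k-s'\|\le\|\eta_k\|$. Thus $\|Ns_k\|\le\omega\|s_k\|+\|\eta_k\|$, and (7) follows by induction.

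(ii) It suffices to find matrices $K_k=K_kP$, with $K_{-1}=0$, such that

$$Ns_k=K_ks_k,\qquad \|K_k\|\le\|K_{k-1}\|+\|\eta_k\|\,\|p_k\|/D_k.$$

For $m=\infty$, set $K_k=K_{k-1}-\eta_kp_k^T/D_k$. We show by induction that $(N-K_{k-1})H_kp=0$ for all $p\in T$. This is true for $k=0$. If it is true for $k$, then $(N-K_{k-1})s_k=\eta_k$, and so $(N-K_k)s_k=0$.

For $p\in T$, the vector $H_{k+1}p$ equals $H_kp'$ plus a multiple of $s_k$, where $p'=V_kp\in T$ and $s_k^Tp'=0$. Since $\alpha_kp_k^TH_kp'=(\eta_k-s_k)^Tp'=0$, we get $(N-K_k)H_kp'=0$. This completes the induction.

For $m=2$ and $k\ge2$, the secant equation gives $y_{k-2}^Ts_{k-1}=-\alpha_{k-1}s_{k-2}^Tp_{k-1}=0$. Also $a_{k-1}=0$, so $q_k=p_k-a_{k-2}y_{k-2}$ is orthogonal to $s_{k-1}$. With Lemma 1, this shows that $q_k$ is orthogonal to all stored steps for every $k\ge1$.

Let $\Pi_k$ be the orthogonal projector onto the span of the stored $Ps_i$, with $\Pi_0=0$. Then $\Pi_ks_k=\sum_ic_{ki}Ps_i$. Set $K_k=K_{k-1}\Pi_k-\eta_kp_k^T/D_k$. By (5), $p_k^Ts_{k-1}=0$ and induction, $K_ks_i=Ns_i$ for $i=k-1,k$. ∎

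**Remark 3.** If $\|\eta_k\|\le\delta\|s_k\|$ and $\|s_k\|\le C\varrho^k$ with $\varrho<1$, then (7) gives $\operatorname{dist}(x_k,S_f)\le C\delta/(1-\varrho)^2$ for all $k$. Estimate (8) gives the same bound divided by $\eta$ whenever $D_k\ge\eta\|p_k\|\|s_k\|$. The acceptance test of [10] enforces an inequality of this form.

### 3.2 A block of steps that amplifies the error

Fix $2\le m<\infty$ and $0<\varepsilon\le1/4$. As in the counterexamples of [5, 11], we first design a self-similar sequence of gradients and then fit a function to it. All step lengths equal one, and only the first step of the run has an error, which is normal.

Until Theorem 2, $s_k$ denotes the tangential part of a step and $n_k$ its normal part. Put

$$z_k=s_k/D_k,\qquad \xi_k=n_k/D_k.$$

Call step $k$ *exact* if $p_{k+1}^Ts_k=0$. For an exact step, $y_k^Ts_k=D_k$.

**Lemma 2.** *If $p_k\neq0$ is orthogonal to $p_i$ and $s_i$ for $\bar k\le i<k$, then*

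$$z_k=z_{k-1}-\frac{p_k}{\|p_k\|^2},\qquad D_k=\frac{D_{k-1}\|p_k\|^2}{\|p_k\|^2+\|p_{k-1}\|^2},\qquad \xi_k=\xi_{k-1}.$$

**Proof.** All $a_i$ vanish, and only the last pair acts in the second loop. Hence $D_k=\gamma_k\|p_k\|^2$, and the full step is $-\gamma_kp_k+D_k(z_{k-1}+\xi_{k-1})$. ∎

A *block* consists of $2m+3$ steps with local indices $-m-1,\dots,m+1$. Suppose that the preceding step has $z_{-m-2}=w$, a unit vector, and $\xi_{-m-2}=\xi$. Let $E\subset T$ have the orthonormal basis

$$e_{-m-1},\dots,e_{-2},\quad e_0,\dots,e_{m-1},\quad e_*.$$

Assume that $E$ is orthogonal to the gradients and steps of the preceding $m$ iterations.

If $m\ge3$, put $\chi=1$. If $m=2$, put $\chi=1-\varepsilon$ and $e_2=0$. With parameters $G\ge1$ and $\beta\gg1$, and with $t=100m$ and $\tau=t/\beta$, we prescribe

$$\begin{aligned}
&p_i=-Ge_i\quad(-m-1\le i\le-3),\qquad p_{-2}=-e_{-2},\qquad p_{-1}=4(w-e_{-2}),\\
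&p_i=-e_i\quad(0\le i\le m-1),\\
&p_m=\chi\big(\beta(e_0-e_1)+\tau e_*\big)-\varepsilon(e_1-e_2),\\
&p_{m+1}=p_m+(\theta-\nu)e_0+\nu u,
\end{aligned} \tag{9}$$

where

$$u=z_0/\|z_0\|^2,\qquad \theta=1/e_0^Tz_m,\qquad \nu=\theta-\beta(\theta-1).$$

Step $m$ will be long. Step $m+1$ will cancel the old tangential direction while leaving a large normal part. The steps with negative indices restore the scale, so that the block can be repeated.

By Lemma 2, the earlier history affects the block only through $w$, $\xi$ and $D_{-m-1}$. Multiplying all stored steps by a constant multiplies $H_k$ by that constant. Changing $D_{-m-1}$ therefore rescales all $D_i$ and leaves $z_i,\xi_i$ unchanged. We normalize $D_{-m-1}=1$.

**Lemma 3.** *For every sufficiently large $\beta$, there is $G\ge1$ such that the following hold, with $r=1/\|z_{m+1}\|$.*

*(a) Steps $-m-2,\dots,m$ are exact, except that $p_2^Tz_1=-\varepsilon$ when $m=2$.*

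*(b) We have $z_{m+1}\in E$, $\ \frac1{501m}\le r\le\frac3{100m}$, and*

$$G^2(D_{m+1}-r^2)=\|p_{m+1}\|^2. \tag{10}$$

*(c) Each $\xi_i$ is a positive multiple of $\xi$. Write $\xi_{m+1}=\Xi\,\xi$. As $\beta\to\infty$, both $\Xi$ and $D_m$ tend to infinity, while the other $D_i$ stay bounded.*

*(d) For indices in the block,*

$$\begin{gathered}
p_i^Tz_l\le-\tfrac23\quad(i\le l\le m),\qquad |p_i^Tz_{m+1}|\le1,\qquad p_i^Tz_l\ge-\tfrac14\quad(l<i),\\
0\le p_i^Tw\le4,\qquad \tfrac23\le w^Tz_l\le1\ \text{ and }\ \|z_l\|\le2m\quad(l\le m).
\end{gathered}$$

**Proof.** All estimates as $\beta\to\infty$ are uniform in $G\ge1$.

*(i) The steps before $m$.* Lemma 2 gives

$$z_i=w+G^{-1}(e_{-m-1}+\dots+e_i),\qquad D_i=2^{-(i+m+1)}\qquad(i\le-3),$$

and then $z_{-2}=z_{-3}+e_{-2}$ and $D_{-2}=D_{-3}/(1+G^2)$. Step $-2$ is exact, and $\gamma_{-1}=D_{-2}/25$.

Apply (4) to $p_{-1}/4$. We get $a_{-2}=0$, $a_i=1$ for $i\le-3$, and $q=w-Ge_{-m-1}$. Before the last pair of the second loop, the tangential part of $d$ is

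$$\gamma_{-1}(1+G^2)w+\sum_{i=-m-1}^{-3}D_iz_i=\Omega\bar z,\qquad \Omega=\frac{D_{-3}}{25}+\sum_{i=-m-1}^{-3}D_i.$$

Here $\bar z$ is a convex combination of $w,z_{-m-1},\dots,z_{-3}$. The normal part of $d$ is $(\Omega-\gamma_{-1})\xi$. Since $y_{-2}^T\bar z=4$, the last pair gives

$$D_{-1}=16\Omega,\qquad z_{-1}=z_{-2}-\tfrac14\bar z,\qquad \xi_{-1}=\Big(\tfrac34+\frac{\gamma_{-1}}{4\Omega}\Big)\xi.$$

For $0\le i\le m-1$, Lemma 2 gives $z_i=z_{i-1}+e_i$, $\xi_i=\xi_{-1}$ and $D_i=2^{-i}D_0$. The number $D_0=16\Omega/33\ge16/33$ depends only on $m$. All coordinates of the $z_l$ with $l<m$, in the basis formed by $w$ and the $e_i$, lie in $[0,1]$.

*(ii) Step $m$.* The stored pairs are $0,\dots,m-1$, and $p_m^Tz_{m-1}=\chi-1$. For both $m=2$ and $m\ge3$, the first loop gives $a_0=\beta$, $a_1=-\varepsilon/\chi$ and $q_m=\tau e_*$, and all other $a_i$ vanish. Hence

$$D_m=\beta^2D_0+\frac{\varepsilon^2D_1}{\chi}+\gamma_m\tau^2,\qquad s_m=D_mz_{m-1}-\beta s_0+\varepsilon s_1-\gamma_m\tau e_*. \tag{11}$$

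The first formula is (6). The second loop gives the second formula up to the coefficient of $z_{m-1}$, and the secant relation $y_{m-1}^Ts_m=-p_m^Ts_{m-1}$ fixes that coefficient.

Since $\gamma_m=O(\beta^{-2})$ and $1/\theta=1-(\beta D_0-\varepsilon D_1)/D_m$, we obtain

$$\beta(\theta-1)\to1,\qquad \beta\nu=\beta\theta\,\frac{D_m-\beta^2D_0+\beta\varepsilon D_1}{D_m}\to\frac\varepsilon2. \tag{12}$$

*(iii) Step $m+1$.* The space $W=\operatorname{span}(z_0,e_1,\dots,e_{m-1},e_*)$ contains $s_0,\dots,s_m$. For $x\in W$ we have $e_0^Tx=u^Tx$, and so $y_m^Tx=\theta u^Tx$. In particular $y_m^Tz_m=1$, so step $m$ is exact. This proves (a). Also $\gamma_{m+1}=(1+o(1))\beta^2D_0$.

The stored pairs are now $1,\dots,m$. The first loop starts with $a_m=0$ and $a_{m-1}=\lambda:=1+(\theta-1)/\chi$. By (9),

$$p_{m+1}-\lambda y_{m-1}=\nu(u-e_1)-(\theta-1)\tau e_*+\big[\theta e_1-\lambda e_{m-1}+(\lambda-1)\varepsilon(e_1-e_2)\big].$$

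The bracket vanishes for $m=2$. For $m\ge3$, it equals $\theta(y_1+\dots+y_{m-2})+(\theta-1)\varepsilon y_1$. The terms outside it are orthogonal to $z_1,\dots,z_{m-1}$. Therefore

$$q_{m+1}=\nu(u-e_1)-(\theta-1)\tau e_*,\qquad a_1=1+o(1),\qquad a_i=\theta\quad(2\le i\le m-1). \tag{13}$$

By (6) and (12),

$$D_{m+1}=\tfrac14\varepsilon^2D_0\|u-e_1\|^2+\sum_{i=1}^{m-1}y_i^Ts_i+o(1)\in[D_0/4,\,2D_0].$$

By (5), $s_{m+1}\in W$. The secant equation gives $y_m^Ts_{m+1}=0$, and hence

$$u^Ts_{m+1}=0,\qquad s_{m+1}\in\operatorname{span}(e_1,\dots,e_{m-1},e_*),\qquad p_m^Tz_{m+1}=-1. \tag{14}$$

We next estimate the coordinates of this step. The second loop starts with $\|d\|=O(\beta)$. Among the pairs before $m$, only $y_{m-1}=O(\beta)$ is unbounded. Thus $\|Pd\|=O(\beta^2)$ before the last pair, and the coefficient of $s_m$ is $O(1)$. Since $e_*^Ts_m=O(\beta^{-3})$, equations (12) and (13) give $e_*^Ts_{m+1}=tD_0+o(1)$. So $e_*^Tz_{m+1}\in[t/3,5t]$.

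For $2\le i\le m-1$, the vector $y_i$ is orthogonal to $s_{i+1},\dots,s_m$. The second loop therefore gives $y_i^Ts_{m+1}=-\theta D_i$. Using (6) and $\theta>1$, we find

$$p_i^Tz_{m+1}=-1+\frac{\theta}{D_{m+1}}\sum_{l=i}^{m-1}D_l\in[-1,0].$$

The last equation in (14) then gives $e_1^Tz_{m+1}=O(1/\beta)$. These estimates prove the bounds on $r$ and on $|p_i^Tz_{m+1}|$.

*(iv) The normal parts.* We have $n_i=(u^Ts_i)\xi_0$ for $0\le i\le m-1$. By (5) and $u^Tq_m=0$, this also holds for $i=m$. Hence (5), (13) and (14) give

$$n_{m+1}=u^T(s_{m+1}+\gamma_{m+1}q_{m+1})\,\xi_0=\gamma_{m+1}\nu\|u\|^2\xi_0.$$

Here $\gamma_{m+1}\nu\sim\varepsilon\beta D_0/2$ and $\|u\|^2\ge1/(m+2)$. This proves (c).

*(v) The remaining inequalities.* For $i\le l<m$, part (i) gives $p_i^Tz_l\in[-1,-3/4]$ and $w^Tz_l\in[3/4,1]$. By (11), replacing $z_{m-1}$ with $z_m$ changes these numbers by $o(1)$. Also $p_m^Tz_m=-1$, and $\|z_l\|^2\le2m+1+o(1)$ for $l\le m$.

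The products $p_i^Tz_l$ with $l<i$, and $p_i^Tw$, vanish unless $i\in\{-1,m,m+1\}$. For $i=-1$ they are $0$ or $4$. For $i=m$, the only nonzero ones are $p_m^Tz_0=\chi\beta$ and $p_m^Tz_1=-\varepsilon$. For $i=m+1$, we use that $y_m$ has nonnegative coordinates, $p_{m+1}^Tz_m=0$ and $p_{m+1}^Tw=\nu u^Tw=o(1)$. This proves (d).

Finally, both sides of (10) are continuous in $G$. The factor $D_{m+1}-r^2$ lies between positive constants, and $\|p_{m+1}\|$ has order $\beta$ uniformly in $G$. The left side is smaller at $G=1$ and larger as $G\to\infty$. Hence (10) has a solution. ∎

### 3.3 The unstable cases

The next lemma is a special case of smooth convex interpolation [2, 15]. We include a direct proof.

**Lemma 4.** *Let $x_i,p_i\in T$ and $f_i\in\mathbb R$ for $i\ge0$. Suppose that, for some $c,C>0$ and $0<\varrho<1$, we have $\|x_i\|,\|p_i\|\le C\varrho^i$ and*

$$\Delta_{ik}:=f_k-f_i-p_i^T(x_k-x_i)\ge c\varrho^{2\min\{i,k\}}\qquad(i\ne k). \tag{15}$$

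*Then some strongly convex function $F$ on $T$ with Lipschitz gradient satisfies $F(x_i)=f_i$ and $\nabla F(x_i)=p_i$ for all $i$.*

**Proof.** For $0<\mu\le1$, put $\tilde p_i=p_i-\mu x_i$, $\tilde f_i=f_i-\frac\mu2\|x_i\|^2$ and

$$\ell_i(x)=\tilde f_i+\tilde p_i^T(x-x_i)+\tfrac\mu2\|\tilde p_i\|^2.$$

On the ball $\|x-x_i\|\le3C\mu\varrho^i$, we have $\ell_i-\ell_k\ge(c-O(\mu))\varrho^{2\min\{i,k\}}$, uniformly for $k\ne i$. For small $\mu$, the convex Lipschitz function $\psi=\sup_k\ell_k$ therefore equals $\ell_i$ on this ball.

The Moreau envelope $\psi_\mu(x)=\min_{x'}\{\psi(x')+\|x-x'\|^2/(2\mu)\}$ is convex and has a $1/\mu$-Lipschitz gradient [12]. If $\|x-x_i\|\le C\mu\varrho^i$, the point $x'=x-\mu\tilde p_i$ lies in the ball, so it is the minimizer. Thus $\psi_\mu(x)=\tilde f_i+\tilde p_i^T(x-x_i)$ near $x_i$. Take $F=\psi_\mu+\frac\mu2\|\cdot\|^2$. ∎

**Theorem 2.** *Let $2\le m<\infty$, $0<\varepsilon\le1/4$ and $\Lambda>1$. There are a problem (1) with one constraint, a point $x_0\in S_f$ and a constant $c_0>0$ with the following properties. The function $f$ is convex, has a Lipschitz gradient, and is strongly convex on $S_f$. If Algorithm 1 is run with $\alpha_k=1$, any normal error $\eta_0$ and no later errors, then:*

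*(i) $f(x_{k+1})=f(x_k)+\frac12p_k^Ts_k$ and $|p_{k+1}^Ts_k|\le\varepsilon|p_k^Ts_k|$ for all $k$. If $m\ge3$, then $p_{k+1}^Ts_k=0$, so the unit step is the exact line minimizer.*

*(ii) $\nabla f(x_k)=p_k\to0$ R-linearly.*

*(iii) $\operatorname{dist}(x_k,S_f)\ge c_0\Lambda^k\|\eta_0\|$ for all $k\ge1$.*

**Proof.** We keep the notation of Section 3.2.

*The run.* Let $T=E_0\oplus\dots\oplus E_{J-1}$ be an orthogonal sum of copies of $E$, with indices modulo $J\ge3$. Choose a unit vector $w_0\in E_{-1}$. The initial gradient is $-w_0$, so the initial step has $z=w_0$, $D=1$ and $\xi=\eta_0$. We regard it as the last step of a block numbered $-1$.

Block $j\ge0$ uses the gradients (9), formed from $w_j$ and $E_j$ and multiplied by $r^j$. Multiplying all gradients and steps by $r^j$ leaves (2) unchanged. Thus the block ends with $z=r^{-j-1}w_{j+1}$, where $w_{j+1}\in E_j$ is a unit vector. Its gradients and steps lie in $E_{j-1}\oplus E_j$, so the next block may use $E_{j+1}$.

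Equation (10) is equivalent to

$$D_{m+1}\,\frac{r^2G^2}{r^2G^2+\|p_{m+1}\|^2}=r^2.$$

By Lemma 2, each $D_i$ is therefore multiplied by $r^2$ from one block to the next. Each $n_i$ is multiplied by $r^2\Xi$.

Call the steps with local index $m$ *long*, and now number all steps $0,1,2,\dots$. By Lemma 3(b,c), we can fix $\beta$ so large that

$$r^2\Xi\ge\Lambda^{2m+3},\qquad \sum_{l>k}D_l\le\frac{D_k}{18}\quad\text{for every long step }k. \tag{16}$$

Define $\bar x_k=-\sum_{l\ge k}s_l$, $f_k=\frac12\sum_{l\ge k}D_l$ and $\varrho=r^{1/(2m+3)}$. Then $\|\bar x_k\|,\|s_k\|,\|p_k\|\le C\varrho^k$ and $D_k\ge c'\varrho^{2k}$, with positive constants independent of $J$.

*The interpolation inequalities.* First compute inner products as if the spaces $E_j$ were never reused. Then products between nonadjacent blocks vanish.

If step $l$ is in the block after that of step $i$, then $p_i^Tz_l$ is the product of the local quantities $p_i^Tz_{m+1}$ and $w^Tz_l$. If step $l$ is in the preceding block, then $p_i^Tz_l\ge0$ when it is the last step of that block. For the other steps of that block, $|p_i^Tz_l|\le4r\cdot2m\le1/4$.

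Let $i^*$ be the first long step with $i^*\ge i$. Lemma 3(d) now gives

$$p_i^Tz_l\ge-\tfrac14\ \ (l<i),\qquad p_i^Tz_l\le-\tfrac23\ \ (i\le l\le i^*),\qquad p_i^Tz_l\le1\ \ (l>i^*).$$

Form $\Delta_{ik}$ from the data $(\bar x_k,p_k,f_k)$. For $k<i$,

$$\Delta_{ik}=\sum_{l=k}^{i-1}D_l\big(\tfrac12+p_i^Tz_l\big)\ge\frac{D_k}4.$$

For $k>i$,

$$\Delta_{ik}=\sum_{l=i}^{k-1}D_l\big(-\tfrac12-p_i^Tz_l\big)\ge\frac{D_i}{12}.$$

Indeed, each term with $l\le i^*$ is at least $D_l/6$. By (16), the later terms, if present, sum to at least $-D_{i^*}/12$.

Reusing the spaces changes $p_i^Ts_l$ only when $|i-l|\ge J-1$, and then by at most $C^2\varrho^{i+l}$. It therefore changes $\Delta_{ik}$ by at most $C^2\varrho^{J-1+2\min\{i,k\}}/(1-\varrho)$. So (15) holds for sufficiently large $J$.

*The problem.* Take $F$ from Lemma 4. Let $\mathbb R^n=T\oplus\mathbb R$, constrain the last coordinate to vanish, and put $f(x)=F(Px)$ and $x_0=\bar x_0$. By induction and Remark 2, Algorithm 1 produces $Px_k=\bar x_k$. Lemma 3(a) and the definition of $f_k$ give (i), and $\|p_k\|\le C\varrho^k$ gives (ii). All normal steps are positive multiples of $\eta_0$, so (16) gives (iii). ∎

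**Remark 4.** The function $\psi_\mu$ is affine near every interpolation point. Convolving it with a sufficiently narrow symmetric mollifier preserves any prescribed finite part of the run. Thus Theorem 2 holds on every finite horizon with $f\in C^\infty$, and with the dimension and Hessian bounds independent of the horizon. Such functions satisfy the smoothness assumption of [10].

Call the conservation law *stable* for a step rule if there is a constant $C$ such that every run whose only error is a normal $\eta_0$ satisfies

$$\operatorname{dist}(x_k,S_f)\le C\,\frac{\|\eta_0\|}{\|Ps_0\|}\sum_{i<k}\|Ps_i\|\qquad\text{for all }k.$$

**Corollary 1.** *For weak or strong Wolfe steps with any constants $0<c_1\le\frac12$ and $c_1<c_2<1$, the law is stable if and only if $m\in\{1,\infty\}$. For exact steps, $p_{k+1}^Ts_k=0$, it is stable if and only if $m\in\{1,2,\infty\}$.*

**Proof.** In the listed cases, (7) and (8) both reduce to $\|Ns_k\|/\|Ps_k\|\le\|\eta_0\|/\|Ps_0\|$, so $C=1$ works. In the other cases, apply Theorem 2 with $\varepsilon\le c_2$. There $\sum_i\|Ps_i\|$ is finite and the infeasibility is unbounded. ∎

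## 4 A Quadratic Test Problem

The objective in Theorem 2 is built for the purpose. We now show analytically that the instability also occurs on

$$\min\ \tfrac12\big(x_{(1)}^2+\kappa x_{(2)}^2\big)\quad\text{subject to}\quad x_{(3)}=0, \tag{17}$$

with the small steps typical of a continuation method.

**Theorem 3.** *Let $m\ge2$ be even and $c=1/(10\sqrt m)$. For all sufficiently small $\delta>0$, the following holds with $\kappa=2+\delta^2$ and any constant step $\alpha_k=h\in(0,\delta^4]$. Let $x_0$ be a feasible point at which $(x_{(1)},\sqrt\kappa\,x_{(2)})$ has polar angle in $(c\delta,2c\delta)$. Let a normal $\eta_0$ be the only error. Then $f(x_k)\to0$ linearly, while*

$$\operatorname{dist}(x_{k+1},S_f)\ge\tfrac12\|\eta_0\|\exp\Big(\frac{\delta^2k}{800m}\Big).$$

**Proof.** All implied constants depend only on $m$. Put $\Gamma=\operatorname{diag}(1,\kappa)$ and use the coordinates $\zeta=(x_{(1)},\sqrt\kappa\,x_{(2)})$ on $T$. In these coordinates the gradient is $\zeta$, each $y_i$ equals the tangential step, and the initial matrix is $\gamma_k\Gamma$. The coefficients $c_{ki}$ are unchanged.

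Let $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $e'(\vartheta)=(-\sin\vartheta,\cos\vartheta)$. Denoting the transformed tangential block again by $H_k$, write

$$\zeta_k=R_ke(\phi_k),\qquad H_ke(\phi_k)=\ell_ke(\vartheta_k),\qquad \sigma_k=\ell_k\sin(\vartheta_k-\phi_k).$$

Update (2) becomes $H-I\leftarrow V_i(H-I)V_i$, with $V_i=e'(\vartheta_i)e'(\vartheta_i)^T$. Hence $H_k=I+M_kV_{k-1}$ for $k\ge1$, where

$$M_k=\Big(\frac{\kappa\cos^2\vartheta_{\bar k}+\sin^2\vartheta_{\bar k}}{\cos^2\vartheta_{k-1}+\kappa\sin^2\vartheta_{k-1}}-1\Big)\prod_{i=\bar k+1}^{k-1}\cos^2(\vartheta_i-\vartheta_{i-1}).$$

With $\omega_k=\vartheta_{k-1}-\phi_k$, it follows that

$$\sigma_k=-M_k\sin\omega_k\cos\omega_k,\qquad \ell_k\cos(\vartheta_k-\phi_k)=1+M_k\sin^2\omega_k. \tag{18}$$

*(i) The directions keep oscillating.* We prove by induction that

$$|\phi_k|\le3c\delta,\qquad c\delta/2\le|\sigma_k|\le\delta. \tag{19}$$

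While (19) holds, and for a bounded number of further steps, all angles are $O(\delta)$ and $M_k,\ell_k=1+O(\delta^2)$. Moreover,

$$\phi_{k+1}=\phi_k-h\sigma_k(1+O(h)),\quad \sigma_{k+1}=-\sigma_k(1+O(\delta^2)),\quad \frac{R_{k+1}}{R_k}=1-h(1+O(\delta^2)). \tag{20}$$

Since $\sigma_0=(\kappa-1)\sin\phi_0\cos\phi_0=\phi_0+O(\delta^3)$, the bounds (19) hold for $k\le m+2$.

For $k\ge m$ and $0\le i<m$, we have $\vartheta_{k-i}=\phi_k+(-1)^i\sigma_k+O(\delta^3)$. Since $m$ is even,

$$M_{k+1}=1+\delta^2-(\phi_k-\sigma_k)^2-2(\phi_k+\sigma_k)^2-4(m-1)\sigma_k^2+O(\delta^4).$$

By (18) and (20), $\sin\omega_{k+1}\cos\omega_{k+1}=\sigma_k(1-2\sigma_k^2+O(\delta^4))$. Therefore

$$\sigma_{k+1}=-\sigma_k\big[1+\delta^2-3\phi_k^2-2\phi_k\sigma_k-(4m+1)\sigma_k^2+O(\delta^4)\big]. \tag{21}$$

If $|\sigma_k|\le c\delta$, the bracket exceeds one, because $(4m+34)c^2<1$. If $|\sigma_k|\ge\delta/2$, it is at most $1+(1-m)\delta^2+O(\delta^4)<1$. Together with (20), this preserves the bounds on $\sigma_k$.

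Using (21) twice gives $\sigma_k+2\sigma_{k+1}+\sigma_{k+2}=4\phi_k\sigma_k^2+O(\delta^5)$. So the average $\bar\phi_k=(\phi_k+2\phi_{k+1}+\phi_{k+2})/4=\phi_k+O(\delta^5)$ satisfies

$$\bar\phi_{k+1}=\bar\phi_k-h\big(\bar\phi_k\sigma_k^2+O(\delta^5)\big).$$

Its absolute value decreases whenever it is at least $c\delta$. Thus $|\phi_k|\le2c\delta+O(\delta^5)$, and the induction is complete. By (20), $f(x_k)=R_k^2/2$ converges linearly to zero.

*(ii) The normal component grows.* Apply (4) to $e(\phi_k)$. After the first operation, the running vector has the form $(O(\delta^2),O(\delta))$ until the last pair of the second loop is processed. Its products with the $e(\vartheta_i)$ are $O(\delta^2)$. Hence $c_{k,k-1}=1+O(\delta^2)$, and all other $c_{ki}$ are $O(\delta^2)$.

Let $v_k$ and $n_k$ be the first and third coordinates of $s_k$. We may assume $n_0>0$. Induction in (5) gives $n_k/n_{k-1}=1+O(\delta^2)$, and consequently

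$$n_k/n_{k-1}=\sum_ic_{ki}+O(\delta^4).$$

For $k>m$, we have $q_k=-R_k(1+O(\delta^2))\sin\omega_k\,e'(\vartheta_{k-m})$. Also $\gamma_k=1+O(\delta^2)$ and $v_k=-hR_k(1+O(\delta^2))$. The first coordinate of (5) therefore gives

$$v_k/v_{k-1}=\sum_ic_{ki}+\sigma_{k-1}(\phi_{k-1}-\sigma_{k-1})+O(\delta^4).$$

Thus $\log(n_k/|v_k|)$ increases at step $k$ by $\sigma_{k-1}^2-\phi_{k-1}\sigma_{k-1}+O(\delta^4)$. Over two consecutive steps the mixed terms cancel up to $O(\delta^4)$, so the increase is at least $c^2\delta^2/2-O(\delta^4)$. The first $m$ steps and a possible unpaired step contribute $O(\delta^2)$.

Finally, $|v_k|\ge(1-O(\delta^2))e^{-2hk}|v_0|$ and $h\le\delta^4$. Hence $n_k\ge\frac12n_0\exp(c^2\delta^2k/8)$. All $n_i$ are positive, so $\operatorname{dist}(x_{k+1},S_f)\ge n_k$. ∎

**Remark 5.** During $1/h$ steps, the objective falls by a constant factor while the error is amplified by a factor exponential in $1/h$. Refining the time step thus makes the infeasibility worse. This is the behaviour of a multistep method that violates Dahlquist's root condition [4, 7].

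## 5 Conclusions

The linear conservation law holds for every memory length in exact arithmetic, but its stability depends sharply on the memory. For the one-pair formula of [10], relative errors accumulate at most additively, whatever the objective and the step lengths. This supports omitting the correction step in the well-posed phase of that method.

For any larger finite memory, one error can grow exponentially while the function values, the gradients and the Wolfe tests are unaffected. Projecting each step before it is stored removes the recurrence (5), at the cost of a second projection. Restarting full BFGS whenever the memory is full avoids that cost, and Theorem 1(ii) then applies to each cycle.

Our stability bounds assume that the computed $p_k$ lie in $T$, and those for $m=2$ and $m=\infty$ concern normal errors. They are not a complete floating-point analysis, and we report no numerical experiments. The dimension and conditioning in Theorem 2 depend on $m$, $\varepsilon$ and $\Lambda$. Whether odd memories $m\ge3$ can be unstable on a quadratic with a constant step remains open.
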